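# A Short Proof of the Stability Condition for Non-binary LDPC Ensembles over BMS Channels: Necessity in One Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the necessary stability condition stated by Rathi and Urbanke for non-binary low-density parity-check (LDPC) ensembles. It covers every binary memoryless symmetric channel and every alphabet size $2^m$, with edge labels uniform on the non-zero field elements or on the general linear group. We normalize the messages so that their $\delta$-th powers sum to one, for a small $\delta>0$. Check nodes are then handled by the inequality $(s+t)^\delta\le s^\delta+t^\delta$, and variable nodes by one use of Hölder's inequality. The proof needs no erasure decomposition, channel degradation or large deviation estimate. We also derive the density evolution equations of the general linear ensemble on the binary erasure channel from a single classical count of subspaces.

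# 1 Introduction

The asymptotic performance of an LDPC ensemble under *belief propagation* (BP) on a *binary memoryless symmetric* (BMS) channel is described by *density evolution* [8]. Error-free decoding is a fixed point of this recursion. For binary ensembles, Richardson, Shokrollahi and Urbanke showed that this fixed point is unstable if $\lambda'(0)\rho'(1)\mathfrak B>1$, where $\mathfrak B$ is the Bhattacharyya constant of the channel [7, 9].

Davey and MacKay found that larger alphabets can improve performance [2]. Rathi and Urbanke [6] then studied alphabets of size $2^m$ and stated two principal results, with the proofs omitted. One is an explicit form of density evolution on the *binary erasure channel* (BEC) [6, Lemma 4.3]. The other is the stability condition for general BMS channels, in which $\mathfrak B$ is replaced by $((1+\mathfrak B)^m-1)/(2^m-1)$ [6, Lemma 4.5]. Rathi's thesis [5] presents the latter as a conjecture for ensembles over finite fields.

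The closest earlier work is that of Bennatan and Burshtein [1, Theorem 5], who proved a stability condition for coset codes over $\mathrm{GF}(q)$ on discrete memoryless channels. Wang, Kulkarni and Poor treated codes over cyclic groups [10]. Recently, Lyu and He obtained stability and instability criteria for $q$-ary symmetric channels, within a theory of symmetric measures and degradation [4]. For binary codes, Liu and Urbanke extended the condition to MAP decoding by exploring the graph [3].

The established proof of necessity, which comes from [7] and is adapted to larger alphabets in [1, 10], has four parts:

1. The message density is shown to be a degraded version of an erasure-type density.
2. Density evolution is shown to preserve degradation.
3. A large number $n$ of iterations is linearized in the erasure probability.
4. The error probability of $n$ combined channel observations is bounded from below, with the sharp exponent.

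One would rather follow a single number through a single iteration. The obvious candidate is the Bhattacharyya constant of the message, but it fails. A check node with $d$ nearly perfect inputs may multiply it by only about $\sqrt d$ [10, Section III], and the factor $d$ is needed.

We show that another number works: the mean mass that a message places on the wrong symbols, after normalization in $\ell^\delta$ instead of $\ell^1$. Two elementary inequalities then replace all four parts above, also in the binary case. The tools themselves are familiar. Subadditivity of the square root gives the check node *upper* bound on Bhattacharyya constants in [10], and our use of Hölder's inequality is a one-step form of exponential tilting. Our contribution is the normalization, which turns these tools into a sharp *lower* bound.

Section 2 fixes the notation and Section 3 describes the recursion. Section 4 treats the BEC equations. The stability condition is proved in Section 5, which does not depend on Section 4. Section 6 discusses the scope of the method.

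# 2 Preliminaries

Let $\mathcal S=\mathrm{GF}_2^m$ and $q=2^m$, and let $|\alpha|$ be the Hamming weight of $\alpha\in\mathcal S$. The degree distributions from the edge perspective are the polynomials $\lambda(x)=\sum_{\mathtt l\ge2}\lambda_{\mathtt l}x^{\mathtt l-1}$ and $\rho(x)=\sum_{\mathtt r\ge2}\rho_{\mathtt r}x^{\mathtt r-1}$.

Each edge carries an independent label $f$, which is an invertible linear map of $\mathcal S$. A check node imposes $\sum_i f_i(x_i)=0$ on its neighbors. In the ensemble $\mathrm{EGL}(\lambda,\rho,m)$ the label is uniform on all invertible linear maps. In $\mathrm{EGF}(\lambda,\rho,m)$ it is multiplication by a uniform non-zero element of $\mathrm{GF}(2^m)$, written in any fixed basis. In both ensembles,

$$f(\alpha)\text{ is uniform on }\mathcal S\setminus\{0\}\text{ for every }\alpha\ne0. \tag{1}$$

The $m$ bits of a symbol are sent separately over a BMS channel, whose transition density satisfies $p(z|1)=p(-z|0)$. Let $Z$ be the output when the input is $0$, and put $R=p(Z|1)/p(Z|0)\in[0,\infty)$. For $0<s<1$, Chernoff's function is

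$$g(s)=\mathbb E R^s=\int p(z|0)^{1-s}p(z|1)^s\,dz,$$

and the Bhattacharyya constant is $\mathfrak B=g(\frac12)$. We will use three facts:

$$g(s)\le1,\qquad g(s)=g(1-s),\qquad g'(\tfrac12)=0. \tag{2}$$

The first is the inequality of arithmetic and geometric means, and the second is the symmetry of the channel. The function $g$ is a Laplace transform that is finite on $(0,1)$, so it is differentiable there. The third fact therefore follows from the second.

When the zero symbol is sent, the vector of likelihood ratios is

$$\chi(\alpha)=\prod_{i:\,\alpha_i=1}R_i,$$

where $R_1,\dots,R_m$ are independent copies of $R$. In particular $\chi(0)=1$.

# 3 Belief Propagation Algorithm

A message is a probability vector on $\mathcal S$. It is *perfect* if all its mass is at $0$. We write $(\psi*\phi)(\alpha)=\sum_\beta\psi(\beta)\phi(\alpha+\beta)$.

Density evolution for the all-zero codeword maps the law of the variable-to-check message $\psi^{(\ell)}$ to that of $\psi^{(\ell+1)}$ by the following steps [6, Section 3]. All random choices are independent.

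1. **Edge Action:** Draw $\mathtt r$ with probability $\rho_{\mathtt r}$. Take $\mathtt r-1$ copies of $\psi^{(\ell)}$ and compose each with the inverse of its own label, obtaining $\psi_1,\dots,\psi_{\mathtt r-1}$.
2. **Check Node Action:** Form $\theta=\psi_1*\cdots*\psi_{\mathtt r-1}$.
3. **Inverse Edge Action:** Draw a label $f$ and put $\phi^{(\ell)}=\theta\circ f$.
4. **Variable Node Action:** Draw $\mathtt l$ with probability $\lambda_{\mathtt l}$. Multiply $\chi$ componentwise by $\mathtt l-1$ copies of $\phi^{(\ell)}$ and normalize. The result is $\psi^{(\ell+1)}$.

The decoder starts from $\psi^{(0)}\propto\chi$. The perfect message is a fixed point, and we study its stability under all symmetric initial conditions.

Call a random message $\psi$ *symmetric* if it is distributed as a posterior centered at the true symbol. This means that there are a random symbol $X$ and an observation $Y$, with posterior $\pi_Y(\cdot)=\mathrm P(X=\cdot\mid Y)$, such that $\psi$ has the law of $\pi_Y(X+\cdot)$. For $m=1$ this is the usual symmetry of $L$-densities. Deciding for a largest entry, with ties broken uniformly, has error probability $\mathrm P_e(\psi)=1-\mathbb E\max_\alpha\psi(\alpha)$. The following facts are standard.

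**Lemma 3.1 (Messages are Posteriors)** *The decoder's initial message is symmetric, and Steps 1–4 preserve symmetry. A symmetric message satisfies $\psi(0)>0$ almost surely, and*

$$\mathbb E\psi(0)\ge\frac1q,\qquad 1-\mathbb E\psi(0)\le2\,\mathrm P_e(\psi). \tag{3}$$

*Proof.* For the initial message, let $X$ be uniform and $Y$ its channel output, and use the symmetry of the channel. Random degrees and labels can be included in $Y$, and a label only renames $X$ linearly. Suppose that independent pairs $(X_1,Y_1)$ and $(X_2,Y_2)$ represent two messages. Their convolution is represented by $X_1+X_2$ with observation $(Y_1,Y_2)$. Their normalized product is represented by $X_1$ with observation $(Y_1,Y_2,X_1+X_2)$.

The true symbol has positive posterior probability almost surely. Conditioning on $Y$ gives $\mathbb E\psi(0)=\mathbb E\sum_\alpha\psi(\alpha)^2$. This sum of squares is at least $1/q$, and also at least $(\max\psi)^2\ge2\max\psi-1$. ∎

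# 4 Density Evolution for the BEC

The equations of [6, Lemma 4.3] rest on a classical count of subspaces, for which we claim no novelty. We arrange it so that one count serves both kinds of node, with no need for Fourier transforms or orthogonal complements.

On $\mathrm{BEC}(\epsilon)$, the vector $\chi$ is the indicator of the subspace spanned by the erased coordinates. If two messages are uniform on subspaces $U$ and $V$, then their convolution is uniform on $U+V$ and their normalized product is uniform on $U\cap V$. Labels map subspaces to subspaces. So every message of the decoder is uniform on a subspace, whose dimension we call the dimension of the message.

Let $\mathrm P_v^{(\ell)}(k)$ and $\mathrm P_c^{(\ell)}(k)$ be the probabilities that $\psi^{(\ell)}$ and $\phi^{(\ell)}$ have dimension $k$. A second argument denotes conditioning on the degree of the sending node, so that

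$$\mathrm P_v^{(\ell+1)}(k)=\sum_{\mathtt l}\lambda_{\mathtt l}\mathrm P_v^{(\ell+1)}(k,\mathtt l),\qquad \mathrm P_c^{(\ell)}(k)=\sum_{\mathtt r}\rho_{\mathtt r}\mathrm P_c^{(\ell)}(k,\mathtt r).$$

The Gaussian coefficient ${n\brack k}={n\brack n-k}$ counts the $k$-dimensional subspaces of $\mathrm{GF}_2^n$. It is zero unless $0\le k\le n$.

**Lemma 4.1 (Density Evolution for EGL$(\lambda,\rho,m)$)** *For $\mathrm{EGL}(\lambda,\rho,m)$ on $\mathrm{BEC}(\epsilon)$, and for $\mathtt r\ge3$ and $\mathtt l\ge2$,*

$$\mathrm P_c^{(\ell)}(k,\mathtt r)=\sum_{i,j=0}^m\mathrm P_c^{(\ell)}(i,\mathtt r-1)\,\frac{{m-i\brack m-k}{i\brack k-j}2^{(k-i)(k-j)}}{{m\brack m-j}}\,\mathrm P_v^{(\ell)}(j), \tag{4}$$

$$\mathrm P_v^{(\ell+1)}(k,\mathtt l)=\sum_{i,j=0}^m\mathrm P_v^{(\ell+1)}(i,\mathtt l-1)\,\frac{{i\brack k}{m-i\brack j-k}2^{(i-k)(j-k)}}{{m\brack j}}\,\mathrm P_c^{(\ell)}(j). \tag{5}$$

*The starting values are $\mathrm P_c^{(\ell)}(k,2)=\mathrm P_v^{(\ell)}(k)$ and $\mathrm P_v^{(\ell+1)}(k,1)=\mathrm P_v^{(0)}(k)=\binom mk\epsilon^k(1-\epsilon)^{m-k}$.*

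*Proof.* The starting values describe a single input and the channel alone. Let a node absorb its remaining inputs one at a time. Write $V$ for the subspace formed so far and $U$ for the next input, with dimensions $i$ and $j$. The input has just passed through its own uniform label. Hence, given $V$ and $j$, it is uniform among the ${m\brack j}$ subspaces of dimension $j$.

To specify $U$, we choose $A=U\cap V$, then $C=U+V$, and then the complement $U/A$ of $V/A$ in $C/A$. Put $s=\dim V/A$ and $t=\dim C/V$, so that $j=i-s+t$. The complements are the graphs of the $2^{st}$ linear maps from one fixed complement to $V/A$. The number of subspaces $U$ with given $s$ and $t$ is therefore

$${i\brack s}{m-i\brack t}2^{st}.$$

The event $\dim(U+V)=k$ corresponds to $(s,t)=(k-j,k-i)$, which gives (4). The event $\dim(U\cap V)=k$ corresponds to $(s,t)=(i-k,j-k)$, which gives (5). ∎

# 5 The Stability Condition

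We return to a general BMS channel. Fix $0<\delta<1$. For a non-zero vector $\psi\ge0$ on $\mathcal S$, put

$$\|\psi\|=\Big(\sum_\alpha\psi(\alpha)^\delta\Big)^{1/\delta},\qquad \widehat\psi=\frac{\psi}{\|\psi\|}.$$

Rescaling $\psi$ does not change $\widehat\psi$, so the normalization in Step 4 can be ignored. For a random message we follow the mean mass on the wrong symbols and on the correct one:

$$x(\psi)=\sum_{\alpha\ne0}\mathbb E\widehat\psi(\alpha),\qquad y(\psi)=\mathbb E\widehat\psi(0).$$

Labels permute the non-zero symbols, so they change neither quantity.

**Lemma 5.1 (Check Node Inequality)** *If $\psi_1,\dots,\psi_d$ are independent copies of a random message $\psi$, then*

$$x(\psi_1*\cdots*\psi_d)\ge d\,y(\psi)^{d-1}x(\psi).$$

*Proof.* Applying $(s+t)^\delta\le s^\delta+t^\delta$ to each entry of the convolution and summing gives $\|\psi_1*\cdots*\psi_d\|\le\prod_i\|\psi_i\|$. Hence, for $\alpha\ne0$,

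$$\frac{(\psi_1*\cdots*\psi_d)(\alpha)}{\|\psi_1*\cdots*\psi_d\|}\ \ge\ (\widehat\psi_1*\cdots*\widehat\psi_d)(\alpha)\ \ge\ \sum_i\widehat\psi_i(\alpha)\prod_{j\ne i}\widehat\psi_j(0).$$

Take expectations and sum over $\alpha\ne0$. ∎

**Lemma 5.2 (Variable Node Inequality)** *Assume $\mathfrak B>0$, and define $b_\delta>0$ by $b_\delta^{\,\delta}=\mathfrak B^{1+\delta}/g(\frac{1+\delta}2)$. For every fixed message $\phi$ with $\phi(0)>0$ and every $\alpha\in\mathcal S$,*

$$\mathbb E\,\widehat{\chi\phi}(\alpha)\ge b_\delta^{|\alpha|}\,\widehat\phi(\alpha).$$

*Moreover, $b_\delta\to\mathfrak B$ as $\delta\to0$.*

*Proof.* Rescale so that $\|\phi\|=1$, and let $N=\|\chi\phi\|\ge\phi(0)>0$. Hölder's inequality, applied to

$$\chi(\alpha)^{1/2}=\Big(\frac{\chi(\alpha)}N\Big)^{\frac\delta{1+\delta}}\Big(\chi(\alpha)^{\frac{1-\delta}2}N^\delta\Big)^{\frac1{1+\delta}},$$

gives, after expanding $N^\delta$,

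$$\mathfrak B^{(1+\delta)|\alpha|}\le\Big(\mathbb E\frac{\chi(\alpha)}N\Big)^{\delta}\ \sum_\beta\phi(\beta)^\delta\,\mathbb E\Big[\chi(\alpha)^{\frac{1-\delta}2}\chi(\beta)^\delta\Big].$$

The last expectation factors over the $m$ bits. A bit with $\alpha_i=1$ contributes $g(\frac{1-\delta}2)$ or $g(\frac{1+\delta}2)$, and these are equal by (2). A bit with $\alpha_i=0$ contributes $1$ or $g(\delta)\le1$. Since $\sum_\beta\phi(\beta)^\delta=1$, the sum over $\beta$ is at most $g(\frac{1+\delta}2)^{|\alpha|}$. Thus $\mathbb E[\chi(\alpha)/N]\ge b_\delta^{|\alpha|}$, and multiplying by $\phi(\alpha)$ proves the inequality.

Finally, as $\delta\to0$,

$$\ln\frac{\mathfrak B}{b_\delta}=\frac{\ln g(\frac12+\frac\delta2)-\ln g(\frac12)}{\delta}\ \longrightarrow\ \frac{g'(\frac12)}{2\mathfrak B}=0.\qquad∎$$

We can now prove [6, Lemma 4.5]. We take instability in the strong sense used for binary codes [7, 9]: the error probability eventually stays above a constant that does not depend on the initial condition.

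**Theorem 5.3 (Stability Condition for Non-Binary Ensembles)** *Consider $\mathrm{EGL}(\lambda,\rho,m)$ or $\mathrm{EGF}(\lambda,\rho,m)$ on a BMS channel with Bhattacharyya constant $\mathfrak B$, and suppose that*

$$\lambda'(0)\rho'(1)\frac{(1+\mathfrak B)^m-1}{2^m-1}>1. \tag{6}$$

*Then there is a $\xi>0$, depending only on $\lambda,\rho,m$ and the channel, with the following property. For every symmetric $\psi^{(0)}$ that is not almost surely perfect,*

$$\mathrm P_e(\psi^{(\ell)})\ge\xi\quad\text{for all sufficiently large }\ell.$$

*In particular, this holds for the decoder's initial message.*

*Proof.* By (6) we have $\mathfrak B>0$, so the decoder's initial message is not almost surely perfect. Since $b_\delta\to\mathfrak B$, we can fix $\delta$ such that

$$\mu=\lambda'(0)\frac{(1+b_\delta)^m-1}{q-1}\quad\text{satisfies}\quad\mu\rho'(1)>1.$$

Write $x_\ell=x(\psi^{(\ell)})$ and $y_\ell=y(\psi^{(\ell)})$. Averaging Lemma 5.1 over the check degree gives $x(\theta)\ge\rho'(y_\ell)x_\ell$. By (1), Step 3 spreads this mass evenly, so that $\mathbb E\widehat{\phi^{(\ell)}}(\alpha)=x(\theta)/(q-1)$ for every $\alpha\ne0$. In Step 4 we keep only the nodes of degree two, which occur with probability $\lambda'(0)$, and apply Lemma 5.2 conditionally on the incoming message. Since $\sum_{\alpha\ne0}b_\delta^{|\alpha|}=(1+b_\delta)^m-1$, we obtain

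$$x_{\ell+1}\ \ge\ \mu\,\rho'(y_\ell)\,x_\ell. \tag{7}$$

It remains to compare $x_\ell$, $y_\ell$ and the error probability. We have

$$x_\ell\le2\,\mathrm P_e(\psi^{(\ell)}),\qquad y_\ell\ge q^{-1-1/\delta},\qquad y_\ell^\delta\ge1-q\,x_\ell^\delta.$$

The first two bounds follow from (3), because $1\le\|\psi\|\le q^{1/\delta}$ for every probability vector. The third is Jensen's inequality applied to $\sum_\alpha\widehat\psi(\alpha)^\delta=1$.

By the second bound, the factor $\mu\rho'(y_\ell)$ in (7) is always at least some $c>0$. By the third, there are $\eta>0$ and $\gamma>1$ such that this factor is at least $\gamma$ whenever $x_\ell\le\eta$. None of these constants depends on $\psi^{(0)}$. Hence $x_{\ell+1}\ge\min\{\gamma x_\ell,c\eta\}$, and by induction

$$x_\ell\ge\min\{\gamma^\ell x_0,\ c\eta\}.$$

As $\psi^{(0)}$ is not almost surely perfect, $x_0>0$. The first bound now gives the theorem with $\xi=c\eta/2$. ∎

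# 6 Conclusion

After normalization in $\ell^\delta$, the instability of error-free decoding can be read off from one iteration, through inequality (7). This inequality has no remainder term and holds at any distance from the fixed point. The distribution of the labels enters only through (1), so the same proof covers every label distribution with that property.

We have proved the necessary condition, which is the direction stated in [6]. For the converse over finite fields, see [1, 4]. Those papers also allow general $q$-ary channels, which our argument does not cover, because Lemma 5.2 uses the factorization of $\chi$ over the bits of a symbol. It would be interesting to find an equally simple normalization for such channels.
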